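\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hW}{\hat{W}}
\newcommand{\hw}{\hat{w}}
\newcommand{\cW}{\hat{\mathcal{W}}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Rate Distortion For Model Compression:\\ A Short Proof By Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compressed model must retain some information about the original weights in order to make similar predictions. Gao, Liu, Wang and Oh quantified this for linear models with Gaussian weights, through a ``weighted water-filling'' lower bound on the rate distortion function. Their proof, like the textbook proof of reverse water-filling, bounds each coordinate separately and then solves an allocation problem.

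We prove the same bound, for arbitrary weight covariance, in two displayed lines. After each compressed weight is shrunk by an explicit factor, only the convexity of the square and the nonnegativity of KL divergence are needed. The same two lines show that the bound is achieved exactly when the weight covariance dominates the diagonal matrix of water levels. This always holds for independent weights, but it can fail for correlated ones, so the original achievability statement needs this hypothesis. We also give a counterexample to the accompanying optimality theorem for ReLU networks, and a short proof of a corrected version.
\end{abstract}

\section{Introduction}

Pruning and quantization shorten the description of a trained model at the price of changing its output. \citet{gao2019} studied this tradeoff with the rate distortion theory of \citet{shannon1959} and \citet{berger1971}. Their main theorem is a lower bound on the rate needed to compress a linear model with Gaussian weights. From the case of equality they derived two ``golden rules'' for the design of practical compressors.

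The bound assigns a distortion level to every weight and caps that level at the variance of the weight. When no level reaches its cap, the result is the classical Shannon lower bound. The caps are what make the proof longer: each coordinate is bounded in two ways, and the better of the two bounds is then optimized over all allocations of the distortion. Since the theorem already tells us the levels, can we verify the bound {\em without} optimizing anything?

We show that we can. Multiply each compressed weight by a factor proportional to its share of the distortion budget. The resulting squared errors, each divided by its level, have expected sum at most the dimension. A single comparison with a Gaussian density then gives the bound.

This proves the lower bound \citep[Theorem 2]{gao2019} at full strength. Two companion results cannot be proved as printed, because they are false. For achievability (their Theorem 3), we give the exact condition under which it holds. For ReLU networks (their Theorem 4), we show that the conclusion holds for pruning, and holds for quantization after an explicit rescaling. The material is arranged in four sections, with proofs in the appendices.
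\begin{itemize}
\item Section~\ref{sec:related} compares our argument with earlier ones and credits its ingredients.
\item Section~\ref{sec:setup} sets up the problem and recalls the one fact about mutual information that the bound needs.
\item Section~\ref{sec:linear} states the lower bound and determines when it is achieved. The whole proof of the bound is Appendix~\ref{app:lower}.
\item Section~\ref{sec:relu} treats the golden rules for ReLU networks. The main proof does not depend on it.
\end{itemize}

\section{Related work on water-filling bounds}
\label{sec:related}

Earlier arguments for bounds of this kind are of two types, allocation arguments and variational arguments.

Allocation arguments reduce the problem to scalar bounds and then optimize. For independent Gaussian coordinates this is the proof in \citet[Section 10.3.3]{cover2006}. \citet{gao2019} allow correlated coordinates. They use the chain rule, two upper bounds on each conditional entropy, the maximum entropy property of the Gaussian, and a Lagrangian. Recent work on weight quantization also relies on reverse water-filling \citep{lifar2026,ordentlich2026}. The shortest account we know in this setting is that of \citet{ordentlich2026}, for i.i.d.\ weights. It combines superadditivity of mutual information, the scalar Gaussian rate distortion function, and Lagrange multipliers. Our proof uses none of these steps. It also needs no diagonalization and no determinant inequality.

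Variational arguments bound the mutual information with a test function. They go back to the dual formula of \citet{berger1971}; see \citet{gastpar2024} for a survey. We use the form with an auxiliary backward channel, which appears in \citet{barber2003} and in the treatment of the scalar Gaussian source by \citet{polyanskiy2025}. The method is therefore classical, and our channel can be read as a way to produce a feasible point in Berger's formula. Our contribution is the choice of shrinkage factors together with its one-line verification, which handles caps and correlations at once. We are not aware of an earlier proof in this form.

The condition we obtain for achievability is known for Gaussian sources with a separate distortion constraint on each coordinate \citep{xiao2005,chen2026}, and the compressor that achieves the bound is the usual Gaussian backward channel. For ReLU networks we use the arc-cosine kernel of \citet{cho2009}. Such kernels were used to find the best scale of a student neuron by \citet{amani2022} and \citet{simsek2023}.

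\section{Rate distortion setting for model compression}
\label{sec:setup}

All logarithms are natural. Another base only rescales the rates.

\subsection{Review of the variational bound}

Let $W$ have a positive density $p$, and let $\hW$ be jointly distributed with $W$. Let $q(w|\hw)$ be any positive conditional density for which $\log (q(W|\hW)/p(W))$ is integrable. Then
\begin{equation}
I(W;\hW) - \E\log\frac{q(W|\hW)}{p(W)}
= \E\, D_{KL}\big(P_{W|\hW}\,\big\|\,q(\cdot|\hW)\big) \;\ge\; 0 .
\label{eq:var}
\end{equation}
Indeed, if $P_{W|\hW}$ almost surely has a density $r$, the identity is the expectation of $\log(r/p)-\log(q/p)=\log(r/q)$. Otherwise both sides are infinite. The KL term vanishes exactly when $q$ is the conditional density of $W$ given $\hW$.

\subsection{Rate and distortion of a compressor}

A model $f_w$ has weights $w\in\mathbb{R}^m$ and a random input $X$. The trained weights form a random vector $W$, and a compressor is a conditional distribution $P_{\hW|W}$.

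{\bf Distortion.} Replacing $w$ by $\hw$ costs $d(w,\hw)=\E_X[(f_w(X)-f_{\hw}(X))^2]$. The distortion of a compressor is $\E[d(W,\hW)]$.

{\bf Rate.} The rate of a compressor is the mutual information $I(W;\hW)$.

\begin{definition}
The rate distortion function $R(D)$ is the infimum of the rate over all compressors with distortion at most $D$.
\end{definition}

\section{Lower bound and achievability by shrinkage}
\label{sec:linear}

\subsection{Lower bound for Gaussian weights}

Let $f_w(x)=w^Tx$, where $X$ has mean zero and covariance $\Sigma_X=\diag[\lambda_1,\dots,\lambda_m]$ with all $\lambda_i>0$. Then
\[
d(w,\hw)=\sum_{i=1}^m\lambda_i(w_i-\hw_i)^2 .
\]
Let $W\sim\N(0,\Sigma_W)$, where $\Sigma_W$ is positive definite but need not be diagonal, and write $\sigma_i^2=\E[W_i^2]$. For $0<D\le\sum_i\lambda_i\sigma_i^2$, the {\em water levels} are
\[
D_i=\min\{\mu/\lambda_i,\ \sigma_i^2\},
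\qquad\text{with $\mu>0$ such that }\sum_{i=1}^m\lambda_iD_i=D .
\]
We write $\Delta=\diag[D_1,\dots,D_m]$.

\begin{theorem}[{\citealp[Theorem 2]{gao2019}}]
\label{thm:lower}
For this linear model,
\[
R(D)\;\ge\;\Rl(D):=\frac12\log\det\Sigma_W-\frac12\sum_{i=1}^m\log D_i .
\]
\end{theorem}

Our conventions exclude only trivial cases. For singular $\Sigma_W$ the bound is $-\infty$ whenever it is defined. At $D=0$ we have $\hW=W$, so the rate is infinite. For $D>\sum_i\lambda_i\sigma_i^2$ no $\mu$ exists.

The idea of the proof is as follows. We would like to apply \eqref{eq:var} as if the error $W-\hW$ had distribution $\N(0,\Delta)$. This weighs the $i$-th squared error by $1/D_i$, while the distortion constraint supplies only the weight $\lambda_i/\mu$, which is the fraction $t_i=\lambda_iD_i/\mu$ of it. We therefore estimate $W_i$ by $t_i\hW_i$, a convex combination of $\hW_i$ and $0$. The remaining fraction $1-t_i$ falls on the estimate $0$, whose mean squared error is exactly $D_i$ whenever $t_i<1$. Appendix~\ref{app:lower} gives the proof.

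\subsection{Exact condition for achievability}

We write $A\succeq B$ when $A-B$ is positive semidefinite.

\begin{theorem}
\label{thm:achieve}
If $\Sigma_W\succeq\Delta$, some compressor has distortion $D$ and rate $\Rl(D)$. Otherwise, every compressor with distortion at most $D$ has rate strictly greater than $\Rl(D)$.
\end{theorem}

The proof is in Appendix~\ref{app:achieve}. Since $D_i\le\sigma_i^2$, the condition holds for every $D$ when $\Sigma_W$ is diagonal. \citet[Theorem 3]{gao2019} assert achievability with no condition on $\Sigma_W$, but their coordinatewise construction implicitly treats the weights as independent.

\begin{example}
\label{ex:linear}
Let $m=2$, $\lambda_1=\lambda_2=1$, $\sigma_1^2=\sigma_2^2=1$, $\E[W_1W_2]=3/4$ and $D=1$. Then $D_1=D_2=1/2$, and $\Sigma_W-\Delta$ has the eigenvalue $-1/4$. So $\Rl(1)=\frac12\log\frac74$ is not achieved.
\end{example}

After a change of coordinates the bound is always achieved. This recovers the classical formula for $R(D)$.

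\begin{corollary}
\label{cor:exact}
Let $\nu_1,\dots,\nu_m$ be the eigenvalues of $\Sigma_X^{1/2}\Sigma_W\Sigma_X^{1/2}$, and choose $\tau>0$ with $\sum_i\min\{\tau,\nu_i\}=D$. Then
\[
R(D)=\frac12\sum_{i=1}^m\log\frac{\nu_i}{\min\{\tau,\nu_i\}},
\]
and some compressor with distortion $D$ has this rate.
\end{corollary}

In Example~\ref{ex:linear} the eigenvalues are $7/4$ and $1/4$, so $\tau=3/4$ and $R(1)=\frac12\log\frac73$.

\section{Golden rules for ReLU networks}
\label{sec:relu}

\subsection{The two rules and a counterexample}

Write $a^+=\max\{a,0\}$. Let $f_w(x)=(w^Tx)^+$ with $w\ne0$ fixed, and let $X\sim\N(0,\Sigma_X)$ with $\Sigma_X$ as above. By the symmetry $X\mapsto-X$, the weight importance matrix of \citet{gao2019} is
\[
I_w=\E\big[\nabla_wf_w(X)\nabla_wf_w(X)^T\big]
=\E\big[\mathbf{1}\{w^TX>0\}XX^T\big]=\tfrac12\Sigma_X .
\]
Put $Q(v)=(w-v)^TI_w(w-v)$ and $L(v)=d(w,v)$. For $\hw$ in a class $\cW\subseteq\mathbb{R}^m$ of compressed weights, their golden rules are
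\begin{enumerate}
\item $\hw^TI_w(w-\hw)=0$,
\item $\hw$ minimizes $Q$ over $\cW$.
\end{enumerate}
Their Theorem 4 asserts that a vector obeying both rules minimizes $L$ over $\cW$, and their Corollary 2 applies this to quantization. Both statements fail for quantization with one centroid.

\begin{example}
Let $X$ be standard Gaussian in $\mathbb{R}^2$, $w=(1,0)$ and $\cW=\{(c,c):c\in\mathbb{R}\}$. The unique minimizer of $Q$ is $(\frac12,\frac12)$, and it obeys the first rule. For $c\ge0$ we have $L((c,c))=\frac12-2\kappa c+c^2$, where
\[
\kappa=\E[X_1^+(X_1+X_2)^+]>\E[X_1^+(X_1+X_2)]=\tfrac12 .
\]
The inequality is strict because $X_1>0>X_1+X_2$ with positive probability. Hence $(\kappa,\kappa)$ has strictly smaller distortion than $(\frac12,\frac12)$.
\end{example}

The original proof applies a Hermite expansion that is valid for unit vectors to vectors of arbitrary length.

\subsection{Optimality for pruning and rescaled quantization}

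We measure lengths and angles in the inner product $u^TI_wv$.

\begin{theorem}
\label{thm:relu}
Let $\hw^*$ minimize $Q$ over $\cW$.
\begin{enumerate}
\item[(a)] If every member of $\cW$ obeys the first rule, then $\hw^*$ minimizes $L$ over $\cW$.
\item[(b)] Suppose $\cW$ is closed under multiplication by positive scalars and $\hw^*\ne0$. Then the angle $\theta_*$ between $w$ and $\hw^*$ is less than $\pi/2$, and $\gamma\hw^*$ minimizes $L$ over $\cW$, where $\gamma=1+(\tan\theta_*-\theta_*)/\pi$.
\item[(c)] For any class $\cW$, we have $L(\hw^*)\le2\inf_{v\in\cW}L(v)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:relu}, uses one planar integral in place of the Hermite expansion.

A pruned vector has $v_i\in\{0,w_i\}$ for every $i$, so it obeys the first rule because $I_w$ is diagonal. Part (a) therefore proves the pruning result \citep[Corollary 1]{gao2019} as stated. Quantization with $k$ free centroids gives the class of vectors with at most $k$ distinct entries, which is closed under scaling. By part (b), a nonzero minimizer of $Q$ assigns the weights to clusters optimally, and its centroids become optimal once they are all multiplied by $\gamma$.

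\section{Conclusion}

Shrinking the compressed weights reduces the weighted water-filling bound to the convexity of the square and one Gaussian comparison. The case of equality in that comparison shows that the bound is achieved exactly when $\Sigma_W\succeq\Delta$. For a ReLU unit with Gaussian input, the quadratic objective is optimal for pruning, and optimal for quantization up to a known scale factor.

\appendix

\section{Proofs for the linear model}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Take any compressor with distortion at most $D$. Put $t_i=\lambda_iD_i/\mu\in(0,1]$, $T=\diag[t_1,\dots,t_m]$ and $Z=W-T\hW$. By the definition of the water levels, $\sum_it_i=D/\mu$, and $D_i=\sigma_i^2$ whenever $t_i<1$. Since $Z_i=t_i(W_i-\hW_i)+(1-t_i)W_i$, convexity of the square gives
\begin{equation}
\sum_i\frac{\E[Z_i^2]}{D_i}
\le\sum_i\Big(\frac{\lambda_i}{\mu}\,\E[(W_i-\hW_i)^2]+(1-t_i)\frac{\sigma_i^2}{D_i}\Big)
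\le\frac{D}{\mu}+\sum_i(1-t_i)=m .
\label{eq:shrink}
\end{equation}
Let $p$ and $g$ be the densities of $\N(0,\Sigma_W)$ and $\N(0,\Delta)$. Apply \eqref{eq:var} with $q(w|\hw)=g(w-T\hw)$; the log ratio is integrable by \eqref{eq:shrink}. As $\E[W^T\Sigma_W^{-1}W]=m$,
\begin{equation}
I(W;\hW)\ge\E\log\frac{g(Z)}{p(W)}
=\Rl(D)+\frac m2-\frac12\sum_i\frac{\E[Z_i^2]}{D_i}
\ge\Rl(D).
\label{eq:gauss}
\end{equation}
This proves the theorem. \done

\subsection{Proof of Theorem~\ref{thm:achieve}}
\label{app:achieve}

Suppose $\Sigma_W\succeq\Delta$. Take independent $\hW\sim\N(0,\Sigma_W-\Delta)$ and $N\sim\N(0,\Delta)$. Then $W=\hW+N$ has distribution $\N(0,\Sigma_W)$, so this joint distribution defines a compressor. Its distortion is $\sum_i\lambda_iD_i=D$. The conditional density of $W$ given $\hW=\hw$ is $g(w-\hw)$, so its rate is
\[
\E\log\frac{g(N)}{p(W)}=\Rl(D)+\frac m2-\frac m2=\Rl(D).
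\]

Conversely, suppose a compressor with distortion at most $D$ has rate $\Rl(D)$. Then the first inequality in \eqref{eq:gauss} is an equality, so $g(w-T\hw)$ is the conditional density of $W$ given $\hW=\hw$. In other words, $Z\sim\N(0,\Delta)$ is independent of $\hW$. Hence $\Sigma_W=\mathrm{Cov}(T\hW)+\Delta\succeq\Delta$. \done

\subsection{Proof of Corollary~\ref{cor:exact}}

Write $\Sigma_X^{1/2}\Sigma_W\Sigma_X^{1/2}=U\diag[\nu_1,\dots,\nu_m]U^T$ with $U$ orthogonal, and apply the invertible map $U^T\Sigma_X^{1/2}$ to both $W$ and $\hW$. The rate is unchanged, the distortion becomes squared Euclidean distance, and the weight covariance becomes $\diag[\nu_1,\dots,\nu_m]$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:achieve} to this diagonal covariance, with all $\lambda_i=1$. \done

\section{Proof of Theorem~\ref{thm:relu}}
\label{app:relu}

Write $\|v\|^2=v^TI_wv$, so that $\E[f_v(X)^2]=\|v\|^2$ and $Q(v)=\|w-v\|^2$. By scaling $w$ and $\cW$ together, we may assume $\|w\|=1$. Let $\theta\in[0,\pi]$ be the angle between $w$ and $v$, with $\theta=\pi/2$ if $v=0$.

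The pair $(w^TX,v^TX)$ has the same distribution as $\sqrt2\,\rho\,(\cos\phi,\ \|v\|\cos(\phi-\theta))$, where $(\rho,\phi)$ are the polar coordinates of a standard planar Gaussian. Here $\E[\rho^2]=2$, and $\phi$ is uniform and independent of $\rho$. This gives the formula of \citet{cho2009}, namely $\E[f_w(X)f_v(X)]=\|v\|K(\theta)$ with
\[
K(\theta)=\frac2\pi\int_{\theta-\pi/2}^{\pi/2}\cos\phi\,\cos(\phi-\theta)\,d\phi
=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}.
\]
We have $K'(\theta)=-(1-\theta/\pi)\sin\theta\le0$ and $K(\pi)=0$, so $K$ is nonnegative and decreasing. Also $K(\theta)\ge\cos\theta$, because $\sin\theta-\theta\cos\theta$ vanishes at $0$ and has derivative $\theta\sin\theta\ge0$. Expanding the square in $L$,
\begin{equation}
L(v)=1-2\|v\|K(\theta)+\|v\|^2=1-K(\theta)^2+\big(\|v\|-K(\theta)\big)^2 .
\label{eq:L}
\end{equation}

{\bf Part (a).} If $v$ obeys the first rule, then $\|v\|=\cos\theta$ and $\theta\le\pi/2$. Thus $Q(v)=\sin^2\theta$, so $\hw^*$ has the smallest angle in $\cW$. Moreover $L(v)=1-2K(\theta)\cos\theta+\cos^2\theta$, whose derivative on $[0,\pi/2]$ is
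\[
2\big(K(\theta)-\cos\theta\big)\sin\theta-2K'(\theta)\cos\theta\ge0 .
\]
So the smallest angle also minimizes $L$.

{\bf Part (b).} The function $s\mapsto Q(s\hw^*)$ on $s>0$ is minimized at $s=1$. Differentiating gives the first rule, so $\cos\theta_*=\|\hw^*\|>0$ and $Q(\hw^*)=\sin^2\theta_*$. No $v\in\cW$ has angle $\theta<\theta_*$, since its positive multiple of length $\cos\theta$ would lie in $\cW$ and have $Q=\sin^2\theta<Q(\hw^*)$. By \eqref{eq:L} and the monotonicity of $K$, we get $L\ge1-K(\theta_*)^2$ on $\cW$. Equality holds at the positive multiple of $\hw^*$ of length $K(\theta_*)$, which is $(K(\theta_*)/\cos\theta_*)\,\hw^*=\gamma\hw^*$.

{\bf Part (c).} Put $a=w^TX$ and $b=v^TX$, so that $2(a^+-b^+)=(a-b)+(|a|-|b|)$. The first summand is odd in $X$ and the second is even, so
\[
4L(v)=\E[(a-b)^2]+\E[(|a|-|b|)^2].
\]
The first term equals $2Q(v)$, and the second lies between $0$ and the first. Hence $Q/2\le L\le Q$, and $L(\hw^*)\le Q(\hw^*)\le Q(v)\le2L(v)$ for every $v\in\cW$. \done

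\end{document}
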